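\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{A}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Nearly Linearly Convergent Subgradient Algorithms\\ for Semi-definite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how many subgradients are needed to minimize the maximum eigenvalue of an affine matrix function to high accuracy. Linear convergence is known under a Lipschitz error bound. A generic semi-definite program has a weaker property: the objective grows linearly away from a smooth manifold and quadratically along it. For all convex functions of this type, we give a restarted subgradient algorithm that reaches accuracy $\epsilon$ in $O(\log(1/\epsilon)\log\log(1/\epsilon))$ oracle calls, with constants independent of the dimension. The best previous dimension-free bound known to us is $O(\log^3(1/\epsilon))$. We also prove a matching lower bound for all deterministic algorithms, which holds already for well-conditioned Linear Matrix Inequalities (LMIs). Dimension-free linear convergence is therefore impossible in this model, and it fails by exactly a factor of order $\log\log(1/\epsilon)$. Finally, we obtain a polylogarithmic bound for every feasible LMI, with no regularity assumption.
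\end{abstract}

\section{Introduction}

Many semi-definite programs (SDPs), and all LMIs, can be solved by minimizing the maximum eigenvalue of an affine matrix function \cite{HR}. This non-smooth formulation suits large problems because a subgradient requires only one leading eigenvector. Dang and Lan \cite{DL} showed that, under a Slater type condition, it can be solved by a restarted subgradient method or a bundle-level method at a linear rate independent of the dimension. Their analysis rests on a Lipschitz error bound: the distance to the solution set is at most a constant times the optimality gap.

For SDP optimization problems this error bound usually fails, because the semi-definite cone is curved. Generically, the objective grows linearly away from a smooth manifold, but only quadratically along it \cite{LOS,Lew,DIL}. It is natural to ask whether dimension-free linear convergence survives in this situation.

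Linear rates are known with stronger oracles. Under strict complementarity, they hold for spectral bundle methods that work with several eigenvectors \cite{DG} and for splitting methods that use full spectral decompositions \cite{KJY,Jia,DY}. With subgradients alone, cutting plane methods converge linearly at a rate that depends on the dimension \cite{NY}. For piecewise smooth functions there are linearly convergent methods whose cost depends on the number of pieces \cite{HL,ZS,LZ}, but the maximum eigenvalue is in general not piecewise smooth. The work closest to ours is that of Davis and Jiang \cite{DJ}. Under assumptions comparable to ours, they obtained the dimension-free local bound $O(\log^3(1/\epsilon))$ with a parameter-free method that also covers nonconvex functions. We know of no earlier lower bound that rules out a linear rate.

We show that the deterministic dimension-free complexity of this class of convex problems is
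\[
\Theta\Big(\log\frac1\epsilon\,\log\log\frac1\epsilon\Big).
\]
The upper bound is Corollary~\ref{cor:upper}. After an initialization, the algorithm only forms predetermined linear combinations of subgradients, and it stores $O(\log\log(1/\epsilon))$ vectors. The lower bound is Theorem~\ref{thm:lower}. It applies to every deterministic algorithm that sees function values and one subgradient per call, whatever its memory or running time.

The rest of the paper has five sections. Section 2 describes the problem class and shows that it is generic. Section 3 presents the algorithm and its iteration complexity, and Section 4 proves the lower bound. Section 5 treats degenerate problems, including all feasible LMIs. Section 6 contains concluding remarks.

\section{The problem of interest}

Let $\cA$ be a linear map from $\R^n$ to a space of symmetric matrices, let $B$ be a symmetric matrix, and let $\lambda_1$ denote the largest eigenvalue. The non-smooth formulation of the LMI $\cA x-B\preceq0$ is to minimize
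\begin{equation}\label{eq:lmi}
f(x)=\max\{\lambda_1(\cA x-B),0\}.
\end{equation}
Similarly, the dual of the SDP $\max\{-\ip BY:\cA^*Y=c,\ \operatorname{tr}Y=1,\ Y\succeq0\}$ is to minimize
\begin{equation}\label{eq:sdp}
f(x)=\lambda_1(\cA x-B)-\ip cx .
\end{equation}

More generally, we minimize a convex function $f:\R^n\to\R$. An \emph{oracle call} at $x$ returns $f(x)$ and one subgradient $g(x)\in\partial f(x)$. The selection $g$ is fixed and is not controlled by the algorithm. Vector norms are Euclidean, and matrix norms are operator norms unless stated otherwise. We scale the variables so that a minimizer lies in the unit ball.

For $K\ge2$, we call $f$ \emph{$K$-regular} if the following assumption holds.

\begin{assumption}\label{A}
The function $f$ has a minimizer $x^*$ with $\|x^*\|\le1$, and its subgradients on $\{\|x\|\le2\}$ have norm at most $K$. There are an orthogonal decomposition $\R^n=\cU\oplus\cV$, a self-adjoint operator $H$ on $\cU$, and a map $\nu:\{u\in\cU:\|u\|<1/K\}\to\cV$ such that, with $\psi(u)=f(x^*+u+\nu(u))$, the following hold for $\|u\|<1/K$:
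\begin{itemize}
\item[(a)] $\nu(0)=0$, $\nu'(0)=0$, and $\nu'$ is $K$-Lipschitz;
\item[(b)] $\nabla\psi$ is $K$-Lipschitz, $\|\nabla\psi(u)-Hu\|\le K\|u\|^2$, and $K^{-1}I\preceq H\preceq KI$;
\item[(c)] $f(x^*+u+v)\ge\psi(u)+\|v-\nu(u)\|/K$ for all $v\in\cV$.
\end{itemize}
\end{assumption}

This is a quantitative form of the $\cV\cU$-decomposition of \cite{LOS}. The algorithm does not know $\cU$, $\nu$ or $H$. If $\cU=\{0\}$, then (c) is the error bound of \cite{DL} with a unique solution. A $K$-regular function is also $K'$-regular for every $K'\ge K$.

The next lemma shows that, for every $\cA$ and $B$ and almost every $c$, problem \eqref{eq:sdp} is regular after scaling whenever it has a solution. This is essentially known \cite{DIL}, and we include a proof in our notation. Standard facts about semialgebraic sets can be found in \cite{BCR}.

\begin{lemma}\label{lem:generic}
Let $f:\R^n\to\R$ be convex and semialgebraic. For almost every $c$, if $f-\ip c\cdot$ has a minimizer in the unit ball, then it is $K$-regular for some $K$.
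\end{lemma}

\begin{proof}
The convex conjugate $\varphi$ of $f$ is semialgebraic, and the minimizers of $f-\ip c\cdot$ form the set $\partial\varphi(c)$. Almost every $c\in\operatorname{dom}\varphi$ is the center of an open ball $\Omega$ on which $\varphi$ is smooth and $\nabla^2\varphi$ has constant rank. Fix such a $c$. After tilting $f$, we may assume $c=0$. Put $x^*=\nabla\varphi(0)$, and let $\cU$ and $\cV$ be the range and the kernel of $\nabla^2\varphi(0)$.

For $b\in\Omega$, the fibre of $\nabla\varphi|_\Omega$ through $b$ is the convex set $\partial f(\nabla\varphi(b))\cap\Omega$. By the constant rank theorem, it is a manifold with tangent space $\ker\nabla^2\varphi(b)$ at $b$. It is therefore open in its affine hull. It is also closed in $\Omega$, so
\begin{equation}\label{eq:fibre}
\partial f(\nabla\varphi(b))\cap\Omega=(b+\ker\nabla^2\varphi(b))\cap\Omega .
\end{equation}

By the inverse function theorem, for small $u\in\cU$ there are smooth maps $b(u)\in\cU$ and $\nu(u)\in\cV$ with $b(0)=0$ and $\nabla\varphi(b(u))=x^*+u+\nu(u)$. The choice of $\cU$ gives $\nu'(0)=0$. Differentiating $\psi(u)=\ip{b(u)}{\nabla\varphi(b(u))}-\varphi(b(u))$ gives $\nabla\psi(u)=b(u)$. Hence (a) and (b) hold for large $K$, with $H=(\nabla^2\varphi(0)|_\cU)^{-1}$.

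Let $P_u$ be the orthogonal projector onto $\ker\nabla^2\varphi(b(u))$. It is continuous in $u$, and $P_0$ projects onto $\cV$. By \eqref{eq:fibre} and the subgradient inequality, there is $\delta>0$ such that, for small $u$ and all $e\in\cV$,
\[
f(x^*+u+\nu(u)+e)\ge\psi(u)+\delta\|P_ue\|\ge\psi(u)+\delta\|e\|/2 .
\]
This proves (c) for large $K$. Finally, subgradients of $f$ are bounded on bounded sets.
\end{proof}

\section{A nearly linearly convergent algorithm for the non-smooth formulation}

Throughout this section $f$ is $K$-regular. For $x=x^*+u+v$ with $u\in\cU$ and $v\in\cV$, we write $u(x)=u$ and $e(x)=v-\nu(u)$. The components of a vector $g$ are denoted by $g^\cU$ and $g^\cV$. We set
\[
\rho=\frac1{4K^3},\qquad \gamma=1-\frac1{4K^4}.
\]
The symbol $O_K(s)$ stands for a quantity of norm at most $K^{c}s$, where $c$ is an absolute constant. The symbol $O(\cdot)$ hides only absolute constants in this section.

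\subsection{The drift procedure}

Our basic tool is the subgradient method with geometrically decreasing stepsizes \cite{Gof}.

\medskip
\noindent{\bf The subgradient procedure $SG(y,\delta,\delta')$:}

{\bf Input:} $y_0=y$ and $\delta>\delta'>0$.

1) For $i=0,1,\dots$, set $y_{i+1}=y_i-h_i\,g(y_i)$ with $h_i=\gamma^i\delta/K^3$.

{\bf Output:} the first $y_i$ with $\gamma^i\delta\le\delta'$.
\medskip

This procedure makes at most $\lceil4K^4\ln(\delta/\delta')\rceil$ oracle calls. Under a Lipschitz error bound it would approach the solution. Under A\ref{A} it approaches the manifold $\{e=0\}$.

\begin{lemma}\label{lem:sg}
If $\|e(y)\|\le\delta$ and $\|y-x^*\|+4K^2\delta\le\rho$, then $\|y_i-y\|\le4K^2\delta$ and $\|e(y_i)\|\le\gamma^i\delta$ for all $i$.
\end{lemma}

\begin{proof}
The first claim follows by induction from $K\sum_ih_i\le4K^2\delta$. For the second, put $\delta_i=\gamma^i\delta$, $e=e(y_i)$ and $g=g(y_i)$, and assume $\|e\|\le\delta_i$. Convexity and (c) give $\ip ge\ge f(y_i)-f(y_i-e)\ge\|e\|/K$. Hence
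\[
\|e-h_ig^\cV\|^2\le\|e\|^2-2\delta_i\|e\|/K^4+\delta_i^2/K^4\le(1-K^{-4})\delta_i^2 .
\]
The last inequality holds because the middle expression is convex in $\|e\|$ and satisfies it at $\|e\|=0$ and $\|e\|=\delta_i$. Thus $\|e-h_ig^\cV\|\le(1-1/(2K^4))\delta_i$. By (a), the step changes $\nu(u)$ by at most $K\rho\cdot h_iK=\delta_i/(4K^4)$. Adding the two bounds gives $\|e(y_{i+1})\|\le\gamma\delta_i$.
\end{proof}

Near the manifold, every subgradient carries information about $\nabla\psi$.

\begin{lemma}\label{lem:tan}
If $\|x-x^*\|\le\rho$, $\|e(x)\|\le\delta\le\rho$ with $\delta>0$, and $g\in\partial f(x)$, then, with $u=u(x)$,
\[
\|g^\cU+\nu'(u)^*g^\cV-\nabla\psi(u)\|\le2K^2\sqrt\delta .
\]
\end{lemma}

\begin{proof}
Let $w\in\cU$ be a unit vector and let $t=\sqrt\delta$, so that $\|u+tw\|<1/K$. The subgradient inequality, (a) and $f(x)\ge\psi(u)$ give
\[
\psi(u+tw)\ge\psi(u)+t\ip{g^\cU+\nu'(u)^*g^\cV}w-K^2t^2/2-K\delta .
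\]
By (b), $\psi(u+tw)\le\psi(u)+t\ip{\nabla\psi(u)}w+Kt^2/2$. Subtract, divide by $t$, and maximize over $w$.
\end{proof}

A run of $SG$ that starts very near the manifold also ends very near it. The large normal components of its steps therefore cancel, and the remaining drift is a small multiple of $-\nabla\psi$. We magnify this drift. The idea is close to the ravine method \cite{GT}. The relation between subgradient steps and gradient steps on the manifold was studied in \cite{DDJ}.

\medskip
\noindent{\bf The drift procedure $\Phi_r(y)$:}

{\bf Input:} $y\in\R^n$ and $0<r<1$. Repeat Steps 1--3 exactly $\lceil3K^2\rceil$ times.

1) Set $y'=SG(y,2r,r^5)$.

2) Set $y''=SG(y',r^3,r^5)$, and let $\bar h$ be the sum of the stepsizes of this run.

3) Replace $y$ by $y'+(y''-y')/(K\bar h)$.

{\bf Output:} $y$.
\medskip

\begin{lemma}\label{lem:drift}
There are an absolute constant $c_0\ge18$ and a linear map $J$ with $\|J\|\le1/8$, independent of $y$ and $r$, such that
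\begin{equation}\label{eq:drift}
\|\Phi_r(y)-x^*-J(y-x^*)\|\le r^{4/3}
\qquad\text{whenever }\|y-x^*\|\le r\le r_0:=K^{-c_0}.
\end{equation}
For $r\le r_0$, the procedure makes $O(K^6\ln(1/r))$ oracle calls.
\end{lemma}

\begin{proof}
Consider one pass, and take $c_0$ large. We have $\|e(y)\|\le2r$, so Lemma~\ref{lem:sg} applies to the first run and then to the second. All iterates lie within $O_K(r)$ of $x^*$. At these iterates, $\nu'$ and $\nabla\psi$ are therefore $O_K(r)$.

In the first run, Lemma~\ref{lem:tan} gives $g^\cU=O_K(\sqrt r)$ at every step, and the stepsizes sum to $O_K(r)$. Hence $u':=u(y')=u(y)+O_K(r^{3/2})$. Since $\|e(y')\|\le r^5$ and $\nu(u')=O_K(r^2)$,
\begin{equation}\label{eq:first}
y'-x^*=u(y)+O_K(r^{3/2}).
\end{equation}

The vector $\bar g=(y'-y'')/\bar h$ is a convex combination of the subgradients of the second run. They are taken at points within $O_K(r^3)$ of $y'$ at which $\|e\|\le r^3$. Lemma~\ref{lem:tan} and the Lipschitz continuity of $\nu'$ and $\nabla\psi$ give
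\begin{equation}\label{eq:gU}
\bar g^\cU+\nu'(u')^*\bar g^\cV=\nabla\psi(u')+O_K(r^{3/2})=Hu(y)+O_K(r^{3/2}).
\end{equation}
Moreover, $\bar h\bar g^\cV=\nu(u')-\nu(u'-\bar h\bar g^\cU)+e(y')-e(y'')$ and $\bar h\ge r^3/K^3$. Hence
\begin{equation}\label{eq:gV}
\|\bar g^\cV\|\le O_K(r)\|\bar g^\cU\|+O_K(r^2).
\end{equation}
Since $\|\bar g\|\le K$, relation \eqref{eq:gU} shows that $\bar g^\cU=O_K(r)$. Then \eqref{eq:gV} gives $\bar g^\cV=O_K(r^2)$, and \eqref{eq:gU} gives $\bar g=Hu(y)+O_K(r^{3/2})$.

Let $P_\cU$ be the orthogonal projector onto $\cU$, and put $J_0=(I-H/K)P_\cU$. Then $\|J_0\|\le1-K^{-2}$. By \eqref{eq:first}, one pass produces
\[
y'-\bar g/K=x^*+J_0(y-x^*)+O_K(r^{3/2}).
\]
For large $c_0$ this point is again within $r$ of $x^*$, so the estimate applies to every pass. Put $J=J_0^{\lceil3K^2\rceil}$, which has norm at most $e^{-3}<1/8$. The accumulated error is $O_K(r^{3/2})$, and it is at most $r^{4/3}$ for large $c_0$. The number of calls follows from the bound for $SG$.
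\end{proof}

By \eqref{eq:drift}, $\Phi_r$ maps the ball of radius $r$ about $x^*$ into the ball of radius $r/2$. Repeating it already gives accuracy $\epsilon$ in $O(K^6\ln^2(1/\epsilon))$ calls with a constant number of stored vectors.

\subsection{The cascade algorithm}

To do better, we use $\Phi$ to multiply by $J$. By \eqref{eq:drift}, the cost of a product is proportional to the number of digits required. We apply Newton's method to the equation $x=\Phi(x)$, and solve each linear system by a recursion in which most products need few digits. The recursion is the binary cascade iterative refinement of Kie{\l}basi\'nski \cite{Kie}. Put
\[
\eta_j=\tfrac14\,2^{-2^j},\qquad \tau_j=r_0\eta_j^9\qquad(j\ge0),
\]
so that $\eta_0=1/8$ and $\eta_{j+1}=4\eta_j^2$.

\medskip
\noindent{\bf The refinement procedure $\Psi_j(w)$ at a base point $x$:}

Set $\Psi_0(w)=w$. Compute $\Psi_{j+1}(w)$ as follows.

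1) Set $y=\Psi_j(w)$.

2) Set $w'=w-y+\big(\Phi_{3\tau_j}(x+\tau_jy)-x\big)/\tau_j$.

3) Return $y+2\eta_j\Psi_j\big(w'/(2\eta_j)\big)$.
\medskip

\begin{lemma}\label{lem:refine}
Suppose that $\|w\|\le1$ and $\|x-x^*\|\le\tau_i^{4/3}$ for all $i<j$. Then $\|w-(I-J)\Psi_j(w)\|\le\eta_j$. The procedure makes $O(K^62^j(j+\ln K))$ oracle calls.
\end{lemma}

\begin{proof}
The case $j=0$ follows from $\|J\|\le1/8$. Assume the claim for $j$ and consider $\Psi_{j+1}$. Since $\|(I-J)^{-1}\|\le8/7$, we have $\|y\|\le2$. Hence $\|x+\tau_jy-x^*\|\le3\tau_j\le r_0$. By \eqref{eq:drift}, the quotient in Step 2 differs from $Jy$ by at most
\[
\big(\tfrac98\|x-x^*\|+(3\tau_j)^{4/3}\big)/\tau_j\le6\tau_j^{1/3}\le\eta_j^2 .
\]
Thus $w'$ is within $\eta_j^2$ of $w-(I-J)y$, and $\|w'\|\le2\eta_j$. The induction hypothesis applies in Step 3, and the final residual is at most $\eta_j^2+2\eta_j^2\le\eta_{j+1}$.

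The number $T_j$ of calls satisfies $T_0=0$ and $T_{j+1}=2T_j+O(K^6(2^j+\ln K))$, which gives the stated bound.
\end{proof}

\noindent{\bf The cascade algorithm:}

{\bf Input:} $K$ and a tolerance $\epsilon>0$.

{\bf Initialize:} Set $r_1=r_0^4$, $s=1$ and $m=\lceil(65K^2/r_1^2)^2\rceil$. Starting from $0$, make $m$ projected subgradient steps on the unit ball with stepsize $1/(K\sqrt m)$. Let $x_1$ be the average of the query points.

1) If $r_s\le\epsilon$, stop and output $x_s$.

2) Let $j$ be the largest index with $\eta_j\ge r_s^{1/24}$. Using the base point $x_s$, set
\[
x_{s+1}=x_s+2r_s\,\Psi_{j+1}\Big(\frac{\Phi_{r_s}(x_s)-x_s}{2r_s}\Big),\qquad r_{s+1}=4r_s^{25/24}.
\]

3) Increase $s$ by one and return to Step 1.
\medskip

Since $r_1\le8^{-24}$, we have $r_{s+1}\le r_s/2$, and the index $j$ exists.

\begin{theorem}\label{thm:upper}
If $f$ is $K$-regular, then the cascade algorithm satisfies $\|x_s-x^*\|\le r_s$ for every $s\ge1$.
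\end{theorem}

\begin{proof}
Let $\|x-x^*\|=r_1$, $u=u(x)$ and $e=e(x)$. By (a), $r_1\le2\|u\|+\|e\|$. By (b) and (c),
\[
f(x)-f(x^*)\ge\|u\|^2/(4K)+\|e\|/K\ge r_1^2/(64K).
\]
By convexity, the bound $r_1^2/(64K)$ also holds when $\|x-x^*\|>r_1$. The standard estimate for the subgradient method gives $f(x_1)-f(x^*)\le K/\sqrt m<r_1^2/(64K)$. This proves the case $s=1$.

Assume the claim for $s$, and write $r=r_s$. Let $w$ be the argument of $\Psi_{j+1}$. By \eqref{eq:drift},
\[
\|2rw+(I-J)(x_s-x^*)\|\le r^{4/3},
\]
and in particular $\|w\|\le1$. For $i\le j$ we have $\tau_i^{4/3}\ge r_0^{4/3}\eta_j^{12}\ge r^{1/3}r^{1/2}\ge r$. Lemma~\ref{lem:refine} therefore applies, and $\eta_{j+1}<r^{1/24}$ gives
\[
\|(I-J)(x_{s+1}-x^*)\|\le r^{4/3}+2r\eta_{j+1}\le3r^{25/24}.
\]
The claim for $s+1$ follows from $\|(I-J)^{-1}\|\le8/7$.
\end{proof}

\begin{corollary}\label{cor:upper}
Let $f$ be $K$-regular and $0<\epsilon\le1/16$. The cascade algorithm finds $x$ with $\|x-x^*\|\le\epsilon$, and hence $f(x)-f(x^*)\le K\epsilon$, in at most
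\[
K^{O(1)}+O\Big(K^6\ln\frac1\epsilon\,\Big(\ln\ln\frac1\epsilon+\ln K\Big)\Big)
\]
oracle calls. It stores $O(\ln\ln(1/\epsilon))$ vectors.
\end{corollary}

\begin{proof}
The initialization takes $K^{O(1)}$ calls. Put $\ell_s=\ln(1/(4^{24}r_s))$. Then $\ell_{s+1}=\frac{25}{24}\ell_s$ and $\ell_s\le\ln(1/r_s)\le3\ell_s$. In Step 2 we have $2^j\le\log_2(1/r_s)$, so this step takes $O(K^6\ell_s(\ln\ell_s+\ln K))$ calls. It is executed only when $\ell_s<\ln(1/\epsilon)$, and summing the geometric series gives the bound. Each level of the recursion stores a constant number of vectors.
\end{proof}

Knowledge of $K$ can be dispensed with. In round $i=1,2,\dots$, run the algorithm afresh with each guess $K=2^j$ for $\lfloor2^i/j^2\rfloor$ calls, and keep the query point of least value. This preserves the guarantee on function values and multiplies the cost by $O(\ln^2K)$.

\section{A matching lower complexity bound}

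We now show that the factor $\ln\ln(1/\epsilon)$ cannot be removed.

\begin{theorem}\label{thm:lower}
Let $\epsilon>0$ be smaller than a suitable absolute constant, and let
\[
T=\Big\lfloor\frac1{500}\ln\frac1\epsilon\,\ln\ln\frac1\epsilon\Big\rfloor,\qquad n\ge(T+3)^2 .
\]
For every deterministic algorithm on $\R^n$ that makes at most $T$ oracle calls, there are a feasible LMI in $n$ variables and a subgradient selection such that the function \eqref{eq:lmi} is $4$-regular and the output $\hat x$ satisfies $f(\hat x)>\epsilon$.
\end{theorem}

The proof studies the matrix whose rows are the $\cV$-components of the returned subgradients. We show that an algorithm can succeed only if the $j$-th smallest singular value of this matrix is at most $\epsilon^{c/j}$ for many $j$, where $c>0$ is an absolute constant. A determinant estimate, in the spirit of Morgenstern's bound for the Fourier transform \cite{Mor}, limits the product of the small singular values. The harmonic series then produces the extra factor.

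\subsection{The resisting oracle}

As in \cite{NY}, we build the function while the algorithm runs. We may assume that the algorithm makes exactly $T$ calls, at distinct points.

Let $Z$ be the set of $T+2$ Chebyshev nodes of the first kind in $[1,2]$. Let $\cP$ be the space of maps $u:Z\to\R^{T+1}$ with $\|u\|^2=|Z|^{-1}\sum_{z\in Z}\|u(z)\|^2$. Discrete orthogonality of the Chebyshev polynomials and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cheb}
\max_{1\le z\le2}\|u(z)\|\le\sqrt{2T+3}\,\|u\|
\quad\text{for every polynomial $u$ of degree at most $T+1$.}
\end{equation}
Let $\xi_0,\dots,\xi_T$ be the standard basis of $\R^{T+1}$, viewed as constant maps. Put $(Hu)(z)=zu(z)$ and $u^*=H^{-1}\xi_0$. Let $\cV=\R^T$, with standard basis $e_1,\dots,e_T$. Choose a Euclidean space $\cW$ such that $\cP\oplus\cW\oplus\cV$ has dimension $n$. Then $\dim\cW\ge T+1$. We write points of this space as $x=(u,w,v)$.

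For $p\in\cV$ and $m\in\cP$ with $\|m\|\le1/4$, put $h=\ip pv$ and $\Delta=u-u^*$, and define
\[
q_{p,m}(x)=h+S-1,\qquad
S=\Big(1+\ip\Delta{H\Delta}+2h\ip{Hm}\Delta+h^2/8+\|w\|^2\Big)^{1/2}.
\]
We have
\[
S^2=1+\ip{\Delta+hm}{H(\Delta+hm)}+\big(\tfrac18-\ip m{Hm}\big)h^2+\|w\|^2
\]
and $\ip m{Hm}\le1/8$. Thus $S$ is the norm of an affine function of $(u,w,h)$, so $q_{p,m}$ is convex. Moreover, $|\partial S/\partial h|\le1/\sqrt8$. It follows that
\begin{equation}\label{eq:grad}
\nabla q_{p,m}=\Big(\frac{H(\Delta+hm)}S,\ \frac wS,\ \beta p\Big),\qquad
\beta=1+\frac{\partial S}{\partial h}\in\Big[\frac12,\frac32\Big].
\end{equation}
The first two components together have norm at most $\sqrt2$. We start from
\[
f_0(x)=\max_{\|p\|\le1}q_{p,0}(x)=\|v\|+\Big(1+\ip\Delta{H\Delta}+\|v\|^2/8+\|w\|^2\Big)^{1/2}-1,
\]
and set $\theta=1/(4T)$.

\medskip
\noindent{\bf The resisting oracle, call $t$:}

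{\bf Input:} $x_t=(u_t,w_t,v_t)$.

1) If $f_{t-1}(x_t)=f_0(x_t)$, call $t$ a \emph{root}. Set $p_t=v_t/\|v_t\|+e_t$ and $m_t=\theta\xi_t$, with the convention $0/0=0$.

2) Otherwise choose $s<t$ with $f_{t-1}(x_t)=q_s(x_t)$, and call $s$ the \emph{parent} of $t$. Set $p_t=p_s+\theta e_t$ and $m_t=m_s+\theta\xi_t$.

3) Set $q_t=q_{p_t,m_t}$ and $f_t=\max\{f_{t-1},q_t\}$.

{\bf Output:} $q_t(x_t)$ and $g_t=(g_t^u,g_t^w,g_t^v)=\nabla q_t(x_t)$.
\medskip

We always have $\|p_t\|\le2$ and $\|m_t\|\le1/4$.

\begin{lemma}\label{lem:oracle}
The space $\R^n$ can be identified isometrically with $\cP\oplus\cW\oplus\cV$ so that the following hold, where $x_{T+1}$ denotes the output of the algorithm.
\begin{itemize}
\item[a)] For $t\le T+1$, the pair $(u_t,v_t)$ is a linear combination of the pairs $(g_s^u,g_s^v)$, $s<t$.
\item[b)] All answers are correct values and subgradients of $f=f_T$.
\item[c)] The function $f$ is $4$-regular, has the form \eqref{eq:lmi}, and vanishes at $x^*=(u^*,0,0)$.
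\item[d)] $h_t:=\ip{p_t}{v_t}\ge\|v_t\|/3$ for $t\le T$.
\end{itemize}
\end{lemma}

\begin{proof}
a) We build the isometry gradually. Before call $t$, it is defined on a subspace of $\R^n$ that contains all earlier queries and answers. Its image is $\operatorname{span}\{(g_s^u,0,g_s^v):s<t\}\oplus\cW_{t-1}$, where $\cW_{t-1}\subset\cW$ has dimension at most $t-1$.

If the new query has a component orthogonal to the current domain, map that component to a vector of the same length in $\cW$ orthogonal to $\cW_{t-1}$. This defines $x_t$ and $\cW_t$, and gives a). Now compute $g_t$, and note that $g_t^w\in\cW_t$. If $(g_t^u,0,g_t^v)$ has a component orthogonal to the current image, assign to it a preimage of the same length orthogonal to the current domain. Treat the output like a query, and then complete the isometry arbitrarily.

b) By a), \eqref{eq:grad} and induction, $v_t\in\operatorname{span}\{e_s:s<t\}$ and $u_t(z)\in\operatorname{span}\{\xi_s:s<t\}$. Hence $\ip{e_t}{v_j}=0$ and $\ip{H\xi_t}{u_j-u^*}=0$ for $j\le t$. At the points $x_1,\dots,x_t$, the function $q_t$ therefore agrees with $q_{v_t/\|v_t\|,0}$ if $t$ is a root, and with $q_s$ if $t$ has parent $s$. That function is at most $f_{t-1}$, with equality at $x_t$. So $f_t(x_j)=f_{t-1}(x_j)$ for $j\le t$, and consequently $f(x_t)=q_t(x_t)$. Since $q_t\le f$ and $q_t$ is convex, $g_t\in\partial f(x_t)$.

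c) Let $\psi=(1+\ip\Delta{H\Delta}+\|w\|^2)^{1/2}-1$. Every $q_{p,m}$ equals $\psi$ when $h=0$, and its derivative in $h$ lies in $[1/2,3/2]$. Thus
\begin{equation}\label{eq:sharp}
f(u,w,0)=\psi,\qquad f\ge f_0\ge\psi+\|v\|/2\ge0 .
\end{equation}
By \eqref{eq:grad}, $f$ is $\sqrt{11}$-Lipschitz, and $\|u^*\|\le1$. Take $\cU=\cP\oplus\cW$, $\nu=0$ and $\tilde H=H\oplus I$, so that $I\preceq\tilde H\preceq2I$. As a function of $y=(\Delta,w)$, $\psi$ satisfies $0\preceq\nabla^2\psi\preceq2I$ and $\|\nabla\psi(y)-\tilde Hy\|\le2\|y\|^3$. Hence $f$ is $4$-regular.

For a vector $y$ we have $\|y\|=\lambda_1\big(\begin{smallmatrix}0&y^\top\\y&0\end{smallmatrix}\big)$. Maximum eigenvalues of affine matrix functions are closed under sums, by Kronecker sums, and under finite maxima, by direct sums. So $f=\lambda_1(\cA x-B)$ with matrices of size polynomial in $n$. Since $f\ge0$, it has the form \eqref{eq:lmi}.

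d) This is trivial if $v_t=0$. Otherwise it follows from
\[
\psi+\|v_t\|/2\le f_0(x_t)\le q_t(x_t)\le\psi+\tfrac32\max\{h_t,0\}. \qedhere
\]
\end{proof}

\subsection{Analysis of the resisting oracle}

Suppose that the output satisfies $f(x_{T+1})\le\epsilon$. By \eqref{eq:sharp},
\[
\|u_{T+1}-u^*\|\le\omega:=\sqrt{3\epsilon}.
\]
We encode the run in $T\times T$ matrices. Let $S_t\ge1$ be the value of $S$ for $q_t$ at $x_t$. By Lemma~\ref{lem:oracle}\,a), there are a strictly lower triangular matrix $C$ and a vector $c\in\R^T$ with
\[
(u_t,v_t)/S_t=\sum_{s<t}C_{ts}(g_s^u,g_s^v)\quad(t\le T),\qquad u_{T+1}=\sum_sc_sg_s^u .
\]
Let $N$ be the matrix with rows $g_t^v$, and put
\[
a_t=1/S_t,\qquad d_t=h_t/S_t,\qquad D=\operatorname{diag}(d_t),\qquad R(z)=(I-zC)^{-1},\qquad\Gamma=100T^3 .
\]
Row $t$ of $CN$ is $v_t/S_t$. By Lemma~\ref{lem:oracle}\,d), there is a matrix $V$ with rows of norm at most $3$ such that
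\begin{equation}\label{eq:CN}
CN=DV,\qquad\text{and we have}\qquad\|V\|,\ \|N\|,\ \|a\|\le\Gamma .
\end{equation}

The next lemma expresses that the subgradients are bounded and that the output is accurate.

\begin{lemma}\label{lem:bounds}
For every $z\in[1,2]$, with $R=R(z)$,
\[
\|Ra\|,\ \|RD\|\le\Gamma,\qquad |1+zc^\top Ra|,\ \|c^\top RD\|\le\Gamma\omega .
\]
\end{lemma}

\begin{proof}
Let $P_{ts}=1$ if $s$ is the parent of $t$, and $P_{ts}=0$ otherwise. Put $M=(I-P)^{-1}$. Then $m_t=\theta\sum_sM_{ts}\xi_s$ and $\|M^{-1}\|\le2T$. By \eqref{eq:grad}, for $z\in Z$,
\[
g_t^u(z)=z\sum_sC_{ts}g_s^u(z)-a_t\xi_0+zd_tm_t .
\]
So the vectors $g_t^u(z)$ are the rows of $G(z)=R(z)\,[\,-a,\ z\theta DM\,]$. Since $C$ is nilpotent, $G$ is a matrix polynomial of degree at most $T$. We have $\|g_t^u\|\le\sqrt2$, so \eqref{eq:cheb} gives $\|G(z)\|\le4T$ on $[1,2]$.

Likewise, $H(u_{T+1}-u^*)$ has norm at most $2\omega$, and it is the restriction to $Z$ of the polynomial
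\[
zc^\top G(z)-\xi_0^\top=[\,-(1+zc^\top Ra),\ z^2\theta c^\top RDM\,].
\]
By \eqref{eq:cheb}, this row has norm at most $5T\omega$ on $[1,2]$. The four bounds now follow from $\|M^{-1}\|/\theta\le8T^2$.
\end{proof}

Let $\sigma_1\le\dots\le\sigma_T$ be the singular values of $N$, and write $\ln^+=\max\{\ln,0\}$. A short run cannot make many of these values very small.

\begin{lemma}\label{lem:volume}
We have $\sum_{j}\ln^+\big(1/(\Gamma\sigma_j)\big)\le T$.
\end{lemma}

\begin{proof}
Let row $t$ of $L$ be $p_t$ if $t$ is a root, and $(p_t-p_s)/\theta=e_t$ if $t$ has parent $s$. By \eqref{eq:grad}, $L=QN$, where each row of $Q$ has at most two nonzero entries, each of magnitude at most $8T$. Hence $\|Q\|\le\Gamma$ and $\sigma_j(L)\le\Gamma\sigma_j$.

The matrix $L$ is lower triangular with unit diagonal, and its rows have squared norm at most $2$. Since $\det L=1$,
\[
\sum_j\ln^+\frac1{\sigma_j(L)}=\sum_j\ln^+\sigma_j(L)\le\frac12\sum_j\sigma_j(L)^2\le T. \qedhere
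\]
\end{proof}

The main step is to show that high accuracy requires many small singular values, at every scale.

\begin{lemma}\label{lem:key}
Let $\Lambda\ge\Gamma$. If $N$ has at most $k$ singular values smaller than $1/\Lambda$, then $\omega\ge\Lambda^{-27(k+1)}$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projector onto the span of the left singular vectors that belong to these singular values. Then $\operatorname{rank}\Pi\le k$, and $I-\Pi=NN'$ for a matrix $N'$ with $\|N'\|\le\Lambda$. Let $E$ be the diagonal projector onto the indices with $d_t\le\Lambda^{-10}$, and let $F=I-E$. Consider
\[
\pi(z)=\det\big(I-FC-zEC\Pi+z\,ac^\top\big).
\]
The coefficient of $z$ in this matrix has rank at most $k+1$, so $\deg\pi\le k+1$. Since $FC$ is strictly lower triangular, $\pi(0)=1$. We show that $\pi$ is small on the interval $[1,1+\Lambda^{-20}]$.

Fix $z$ in this interval and put $R=R(z)$. Let $D^+$ be the pseudoinverse of $D$, and define
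\[
W_1=(z-1)D^+FC,\qquad W_2=zEVN',\qquad W=W_1+W_2 .
\]
Then $DW_1=(z-1)FC$, and \eqref{eq:CN} gives $DW_2=zEC(I-\Pi)$. The matrix in the definition of $\pi$ is therefore $(I-zC)+DW+z\,ac^\top$. Since $\det(I-zC)=1$, Sylvester's determinant identity gives
\begin{equation}\label{eq:det}
\pi(z)=\det\begin{pmatrix}I+WRD&WRa\\ zc^\top RD&1+zc^\top Ra\end{pmatrix}
=\det\begin{pmatrix}I+\Sigma WRD\Sigma^{-1}&\Sigma WRa\\ zc^\top RD\Sigma^{-1}&1+zc^\top Ra\end{pmatrix},
\end{equation}
where $\Sigma=E+\Lambda^6F$. Note that $\Sigma W_1=\Lambda^6W_1$, $\Sigma W_2=W_2$ and $\|\Sigma^{-1}\|\le1$.

We estimate the blocks with Lemma~\ref{lem:bounds} and \eqref{eq:CN}. The identity $zCR=R-I$ gives
\[
W_1RD=\tfrac{z-1}z\,(D^+FRD-F),\qquad W_1Ra=\tfrac{z-1}z\,D^+F(Ra-a).
\]
Since $\|D^+F\|\le\Lambda^{10}$ and $\|W_2\|\le2\Lambda^2$, we obtain
\begin{equation}\label{eq:W}
\|W_1RD\|,\ \|W_1Ra\|\le2\Lambda^{-9},\qquad\|W_2RD\|,\ \|W_2Ra\|\le2\Lambda^3 .
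\end{equation}
Also $RN=N+zRCN=N+zRDV$ has norm at most $3\Lambda^2$, so $\|R(I-\Pi)\|\le3\Lambda^3$. Now write
\[
\Sigma WRD\Sigma^{-1}=W_2R\Pi DE+\Big(W_2R(I-\Pi)DE+\Lambda^{-6}W_2RDF+\Lambda^6W_1RD\Sigma^{-1}\Big).
\]
The first term has rank at most $k$. Since $\|DE\|\le\Lambda^{-10}$, the sum in parentheses has norm at most $6\Lambda^{-5}+2\Lambda^{-3}+2\Lambda^{-3}\le1/T$.

Consider the first $T$ rows of the last matrix in \eqref{eq:det}. They form the sum of $[I,0]$, a matrix of norm at most $1/T$, and a matrix of rank at most $k+1$. Thus at most $k+1$ singular values of this block exceed $1+1/T$. By \eqref{eq:W}, none exceeds $\Lambda^4$, so their product is at most $3\Lambda^{4(k+1)}$. The last row has norm at most $3\Lambda\omega$. Therefore
\[
|\pi(z)|\le9\Lambda^{4k+5}\omega\le\Lambda^{6(k+1)}\omega\qquad(1\le z\le1+\Lambda^{-20}).
\]

By Chebyshev's inequality for polynomials, if a polynomial of degree at most $k+1$ is bounded by $1$ on $[1,1+\tau]$, where $0<\tau\le1$, then its magnitude at $0$ is at most $(6/\tau)^{k+1}$. Hence
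\[
1=\pi(0)\le(6\Lambda^{20})^{k+1}\Lambda^{6(k+1)}\omega\le\Lambda^{27(k+1)}\omega. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the LMI of Lemma~\ref{lem:oracle}. The query points are distinct, so the answers extend to a subgradient selection. Suppose that $f(\hat x)\le\epsilon$, and put $\ell=\ln(1/\omega)$. For small $\epsilon$ we have $T\le\ell^2$, and hence $56\ln\Gamma\le\sqrt\ell$.

For an integer $1\le j\le\sqrt\ell$, let $\Lambda=\exp(\ell/(28j))$. Then $\Lambda\ge\Gamma^2$ and $\omega<\Lambda^{-27j}$. Lemma~\ref{lem:key} with $k=j-1$ forces $\sigma_j<1/\Lambda$, so
\[
\ln\frac1{\Gamma\sigma_j}\ge\frac12\ln\Lambda=\frac\ell{56j}.
\]
Lemma~\ref{lem:volume} now gives
\[
T\ge\frac\ell{56}\sum_{j\le\sqrt\ell}\frac1j\ge\frac{\ell\ln\ell}{112}.
\]
For small $\epsilon$ we have $\ell\ln\ell\ge\frac14\ln(1/\epsilon)\ln\ln(1/\epsilon)$. This contradicts the definition of $T$.
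\end{proof}

The dimension in Theorem~\ref{thm:lower} needs to be only polylogarithmic in $1/\epsilon$. Some growth is necessary, since cutting plane methods converge linearly in every fixed dimension.

\section{The degenerate case}

For linear inequalities, feasibility alone gives a linear rate \cite{DL}. A feasible LMI need not satisfy A\ref{A} or any quadratic growth condition. Nevertheless, the cascade algorithm gives a polylogarithmic bound for every feasible LMI. We solve several regularized problems and extrapolate their solutions to zero regularization. This is the power series endgame of \cite{MSW}, applied to a regularization path as in \cite{Bac}.

Let $f:\R^n\to\R$ be convex and semialgebraic, for example \eqref{eq:lmi}. Assume that it has a minimizer $\bar x$, scaled so that $\|\bar x\|\le1/4$. For $\|a\|\le1/4$ and $\lambda>0$, put
\[
f_{a,\lambda}(x)=f(x)+\frac\lambda2\|x-a\|^2 .
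\]

\noindent{\bf The extrapolated cascade algorithm:}

{\bf Input:} $a$, $K$, $t_0>0$ and positive integers $q$ and $m$.

1) For $j=0,\dots,m$, set $t_j=t_0(1+j/m)$. Apply the cascade algorithm to $f_{a,t_j^q}$ with tolerance $22^{-m}$, and call the result $y_j$.

{\bf Output:} $\hat x_m=\sum_jw_jy_j$, where $w_j=\prod_{i\ne j}t_i/(t_i-t_j)$.
\medskip

\begin{theorem}\label{thm:deg}
For almost every $a$ with $\|a\|\le1/4$, there are integers $q$ and $K$, a rational $t_0>0$, a constant $C_0$ and a minimizer $x^*$ of $f$ such that $\|\hat x_m-x^*\|\le C_02^{-m}$ for all $m$. Hence accuracy $\epsilon$ is reached with
\[
O\Big(\ln^2\frac1\epsilon\,\ln\ln\frac1\epsilon\Big)
\]
oracle calls and $O(\ln\ln(1/\epsilon))$ stored vectors, where the constants depend on $f$ and $a$.
\end{theorem}

\begin{proof}
Let $z(\lambda)$ minimize $f_{a,\lambda}$. Proximal maps are nonexpansive, so $\|z(\lambda)-\bar x\|\le\|a-\bar x\|$ and $\|z(\lambda)\|\le1$.

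Condition (c) determines $\nu(u)$ as the unique minimizer over $\cV$. Regularity can therefore be expressed with quantifiers over vectors and matrices only. By the Tarski--Seidenberg theorem, the triples $(a,\lambda,K)$ for which $f_{a,\lambda}$ is $K$-regular form a semialgebraic set.

Apply Lemma~\ref{lem:generic} to $f+\frac\lambda2\|\cdot\|^2$ with $c=\lambda a$, and use Fubini's theorem. For almost every $a$, the function $f_{a,\lambda}$ is regular for almost every $\lambda$. Fix such an $a$. The exceptional values of $\lambda$ form a semialgebraic null set, which is finite. The infimum of the admissible $K$ is a semialgebraic function of $\lambda$, so it is finite and continuous on some interval $(0,\lambda_0)$.

The curve $z$ is bounded and semialgebraic. By Puiseux's theorem, there are $q$ and $\varrho>0$ such that $z(t^q)$, $0<t\le\varrho$, extends to a function $\zeta(t)$ that is holomorphic near the disc $|t|\le\varrho$. Since $f(z(\lambda))\le f(\bar x)+\frac\lambda2\|\bar x-a\|^2$, the point $x^*=\zeta(0)$ minimizes $f$.

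Choose a rational $t_0$ with $0<t_0\le\varrho/6$ and $(2t_0)^q<\lambda_0$. By compactness, a single integer $K$ is admissible for all $t\in[t_0,2t_0]$. Corollary~\ref{cor:upper} then gives $\|y_j-\zeta(t_j)\|\le22^{-m}$, at a cost of $O(m\ln(m+1))$ calls for each $j$. The weights satisfy
\[
\sum_j|w_j|\le\sum_j\frac{(2m)^m}{j!\,(m-j)!}=\frac{(4m)^m}{m!}\le11^m .
\]
Hermite's interpolation formula gives
\[
\Big\|\zeta(0)-\sum_jw_j\zeta(t_j)\Big\|\le\max_{|t|=\varrho}\|\zeta(t)\|\prod_j\frac{t_j}{\varrho-t_j}\le2^{-m}\max_{|t|=\varrho}\|\zeta(t)\| .
\]
The theorem follows with $C_0=1+\max_{|t|=\varrho}\|\zeta(t)\|$.
\end{proof}

The point $a$ can be drawn at random. For accuracy in function value, the countably many triples $(q,K,t_0)$ can be tried by the time-sharing scheme described after Corollary~\ref{cor:upper}, at the cost of a constant factor. If the cascade is replaced by repeated use of $\Phi$, the bound becomes $O(\ln^3(1/\epsilon))$ with a constant number of stored vectors.

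\section{Conclusions}

We have determined the dimension-free cost of high accuracy for deterministic subgradient algorithms on convex problems with the generic structure of an SDP. It is of order $\log(1/\epsilon)\log\log(1/\epsilon)$. The upper bound comes from magnifying the drift of a restarted subgradient method and refining it recursively. The lower bound comes from counting the cancellations among subgradients that any successful algorithm must produce. The same algorithm gives a polylogarithmic bound for every feasible LMI.

Some questions remain open. Our lower bound uses an adversarial choice of subgradients at points of nondifferentiability, and it does not cover randomized algorithms or algorithms that access $\cA$ directly. We have not optimized the dependence on $K$, and the constants in the initialization are too large for practical use. We also do not claim that the bound of Theorem~\ref{thm:deg} is optimal for algorithms with small memory.

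\end{document}
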